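# When the radius alone makes a nonmonotone trust-region method converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Rashidi proposed to accept trust-region steps by a nonmonotone ratio and to update the radius by the monotone ratio. We determine when this radius update gives an iteration bound on its own, however the unsuccessful steps are accepted or rejected. Let $0<\mu_1<\mu_2<1$ be the thresholds and $0<\gamma_1<1<\gamma_2$ the factors of the update. For linear models on convex functions with a Lipschitz gradient and a minimizer, such a bound always exists if and only if $\mu_1\ge\frac12$ and $\gamma_2^2-1\le(2\mu_2-1)(1-\gamma_1^2)$. For bounded positive semidefinite models on strongly convex functions of condition number $\kappa$, under standard conditions on the steps, it always exists if and only if $\kappa(2-\mu_2)(\gamma_2^2-1)\le\mu_2(1-\gamma_1^2)$. When a criterion fails, there is one problem on which max-type acceptance with memory $N$ needs more than $N$ iterations, for every $N$. With exact Hessians, no parameters work for all smooth strongly convex functions of two variables. We then add one test before each enlargement of the radius. For bounded models with Cauchy decrease, on nonconvex functions with a Lipschitz gradient and a bounded level set, this gives $\|g_k\|\to0$ and an $O(\varepsilon^{-2})$ iteration bound, whichever unsuccessful steps are accepted.

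*Keywords:* Unconstrained optimization, trust-region radius, nonmonotone technique, acceptance test, worst-case complexity.

*AMS Subject Classification 2010:* 90C30, 90C25, 65K05.

## 1 Introduction

A trust-region method reacts to a poor trial step in two ways: it discards the step, and it reduces the radius. The classical theory uses both reactions. Discarding steps makes the predicted reductions summable, and reducing the radius ensures that acceptable steps keep appearing; see [6].

Nonmonotone techniques weaken the first reaction. Grippo et al. in [10] compare the trial value with the largest of several recent values, and Zhang and Hager in [18] compare it with a weighted average. Toint in [16] and Mo et al. in [14] give trust-region methods of these two kinds. The usual analyses still rest on the acceptance test, since they follow a decreasing sequence of reference values. The resulting complexity bounds therefore depend on how much nonmonotonicity is allowed; see [4, 7] for line searches.

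Amini and Rashidi in [1] argue that a nonmonotone ratio makes the radius needlessly large. They keep that ratio for acceptance and give control of the radius to the monotone ratio, or to a hybrid of the two. On many of their test problems, few steps are then rejected. Their convergence proof, however, again follows the reference values, and so it does not separate their radius update from the conventional one. This leaves a basic question open. Once the monotone ratio controls the radius, is an acceptance test needed at all?

This paper answers the question in four parts.

1. For linear models on smooth convex functions, we find the exact set of parameters for which the radius update suffices. In this set the iterates converge, and the error $\varepsilon$ is reached in $O(1/\varepsilon)$ iterations, even if no step is ever rejected.
2. For bounded positive semidefinite models on smooth strongly convex functions, under standard conditions on the steps, we again find the exact set. It forces $\gamma_2-1$ to be at most of the order of the inverse condition number.
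3. For exact Hessians, no fixed parameters suffice on all smooth strongly convex functions. The same holds for every deterministic rule, based on past iterations, that enlarges the radius by a fixed factor after a fixed number of exactly predicted boundary steps.
4. Suppose that enlargements are postponed while the cumulative ratio of actual to predicted reduction is poor. Then, under standard assumptions and with a bounded level set, the acceptance test becomes unnecessary on nonconvex problems too. The iteration bound has the order $\varepsilon^{-2}$ known for monotone methods [3], and it involves no memory parameter.

Methods that never reject a step are known. Malitsky and Mishchenko in [13] obtain one for convex functions by limiting the growth of a stepsize computed from gradient differences. Grapiglia and Stella in [8] and Gratton et al. in [9] control the radius or the regularization without function values. Those rules were designed for the purpose, whereas we characterize the classical ratio-based update. Rieussec and Bastin in [15] and Jiang et al. in [12] study broad classes of radius updates and their complexity, but address different questions. To our knowledge, the two exact criteria are new.

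Several of our tools have precedents. A potential combining distance and step length appears in [13], and one combining function value and squared radius appears in [5]. Accumulated predicted reductions are used in [16], where they relax the tests of the method. Related counterexamples in smooth convex optimization are given in [2, 11].

Section 2 describes the algorithms. Section 3 proves the convergence results. Section 4 constructs the examples showing that the criteria are exact, and Section 5 concludes.

## 2 Algorithmic framework

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$. The norm is Euclidean, and we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $\delta_k=f_k-\inf f$. A trial step $d_k$ is an exact or approximate solution of

$$\text{Minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\Delta_k, \tag{1}$$

where $B_k$ is symmetric. Put

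$$\mathrm{Pred}_k=f_k-m_k(d_k),\qquad \mathrm{Ared}_k=f_k-f(x_k+d_k),\qquad \rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k .$$

Throughout, $0<\mu_1<\mu_2<1$ and $0<\gamma_1<1<\gamma_2$. The radius update is

$$\Delta_{k+1}=\begin{cases}\max[\Delta_k,\gamma_2\|d_k\|],&\rho_k\ge\mu_2,\\ \Delta_k,&\mu_1\le\rho_k<\mu_2,\\ \gamma_1\|d_k\|,&\rho_k<\mu_1.\end{cases} \tag{2}$$

A nonmonotone method accepts the step when

$$f(x_k+d_k)\le A_k-\mu_1\mathrm{Pred}_k \tag{3}$$

for a reference value $A_k\ge f_k$. The *max rule with memory* $N\le\infty$ uses $A_k=\max\{f_{k-j}:0\le j\le\min[k,N]\}$. Under this rule no value $f_k$ exceeds $f_0$, so $A_k=f_0$ for $k\le N$. To cover all such tests at once, we leave the decision free.

**Algorithm 1: Decoupled trust-region framework**

**Input:** $x_0\in\mathbb R^n$ and $\Delta_0>0$. For $k=0,1,\dots$, while $g_k\neq0$:

- **Step 1: {Trial step}** Compute $d_k$ and $\rho_k$.
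- **Step 2: {Radius}** Compute $\Delta_{k+1}$ by (2).
- **Step 3: {Acceptance}** If $\rho_k\ge\mu_1$, accept the step. Otherwise accept or reject it arbitrarily. Set $x_{k+1}=x_k+d_k$ if it is accepted and $x_{k+1}=x_k$ if not.

**Definition 1.** Iteration $k$ is *successful* if $\rho_k\ge\mu_1$, *very successful* if $\rho_k\ge\mu_2$, and *unsuccessful* if $\rho_k<\mu_1$. We denote by $K_\varepsilon$ the first index with $\|g_k\|\le\varepsilon$.

An unsuccessful iteration may thus be accepted. Statements about limits refer to runs that do not terminate.

**Remark 1.** With the test (3), Algorithm 1 is the first method proposed in [1]. The pseudocode there returns to the subproblem directly after reducing the radius, which would bypass the nonmonotone test. We follow the description in the text of [1], where the two decisions are separate.

By the *linear model* we mean $B_k=0$ and $d_k=-\Delta_kg_k/\|g_k\|$. The next example shows why the conventional nonmonotone radius cannot work alone.

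**Example 1.** Take $f(x)=x^2/2$, $x_0=1$, the linear model and the max rule. Replace $\rho_k$ in (2) by the nonmonotone ratio $(A_k-f(x_k+d_k))/\mathrm{Pred}_k$. For $k\le N$, the radius is reduced only if

$$x_k^2-2(1-\mu_1)\Delta_k|x_k|+\Delta_k^2>1 .$$

The left side is convex in $|x_k|\in[0,1]$. Its values at the endpoints show that the inequality fails when $\Delta_k\le1-\mu_1$. Hence all steps up to iteration $N$ have length at least $\min[\Delta_0,\gamma_1(1-\mu_1)]$. For $N=\infty$ the iterates do not converge, whatever the parameters, unless one of them is exactly zero. That happens for only countably many $\Delta_0$.

**Definition 2.** The parameters $(\mu_1,\mu_2,\gamma_1,\gamma_2)$ are *safe* for a class of problems if, for each problem in the class and all $x_0$, $\Delta_0$ and $\varepsilon>0$, one finite bound on $K_\varepsilon$ holds for all runs of Algorithm 1.

For problems on which no parameters are safe, we use a second algorithm. Let $S_k$ be the sum of $\mathrm{Pred}_j$ over the accepted iterations $j<k$. The sum of $\mathrm{Ared}_j$ over the same iterations is $f_0-f_k$.

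**Algorithm 2: Framework with a cumulative ratio**

Fix $\theta\in(0,\mu_1]$ and proceed as in Algorithm 1, with one change. A very successful iteration uses the first line of (2) only if

$$f_0-f_k\ge\theta S_k, \tag{4}$$

and otherwise sets $\Delta_{k+1}=\Delta_k$.

**Remark 2.** With monotone acceptance, (4) always holds, so Algorithm 2 is the classical method. The averaging rule of [14, 18] has $A_0=f_0$ and $A_{k+1}=(1-w_k)A_k+w_kf_{k+1}$, where $1-\eta_{\max}\le w_k\le1$. Then (3) gives $f_0-f_k\ge f_0-A_k\ge(1-\eta_{\max})\mu_1S_k$. For $\theta\le(1-\eta_{\max})\mu_1$, Algorithm 2 with this rule therefore coincides with the method NTRM-1 of [1]. The test (4) acts only when acceptance is more permissive.

## 3 Global convergence properties

We treat linear models, quadratic models and Algorithm 2 in turn. Each result states which of the following assumptions it uses.

**(H1)** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$.

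**(H2)** There is $M>0$ with $\|B_k\|\le M$ for all $k$.

**(H3)** There is $\zeta\in(0,1)$ with $\mathrm{Pred}_k\ge\zeta\|g_k\|\min[\Delta_k,\|g_k\|/M]$ for all $k$.

**(H4)** For all $k$, $B_k$ is positive semidefinite and $\mathrm{Pred}_k\ge-\frac12g_k^Td_k$.

The inequality in (H4) is equivalent to $d_k^T\nabla m_k(d_k)\le0$. Under (H2), both this inequality and (H3) hold for exact solutions of (1), for Cauchy points and for Steihaug–Toint steps.

For the linear model, the decisive condition is

$$\mu_1\ge\tfrac12\qquad\text{and}\qquad\gamma_2^2-1\le(2\mu_2-1)(1-\gamma_1^2). \tag{5}$$

It holds, for instance, for $(\mu_1,\mu_2,\gamma_1,\gamma_2)=(0.5,\,0.9,\,0.25,\,1.3)$. For a minimizer $u$ of $f$, define

$$V_k(u)=\|x_k-u\|^2+\frac{\Delta_k^2}{1-\gamma_1^2}.$$

**Lemma 1.** *Suppose that $f$ is convex and differentiable, $u$ is a minimizer, and (5) holds. In Algorithm 1 with the linear model, $V_k(u)$ is nonincreasing. Every accepted iteration satisfies*

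$$V_k(u)-V_{k+1}(u)\ge\frac{2\Delta_k}{\|g_k\|}\min[\delta_k,\delta_{k+1}], \tag{6}$$

*and every successful iteration also satisfies*

$$V_k(u)-V_{k+1}(u)\ge2\Delta_k\big((1-\mu_2)\Delta_k-\|x_{k+1}-u\|\big). \tag{7}$$

*Proof.* A rejected iteration lowers $V_k(u)$ by $\Delta_k^2$. For an accepted iteration, put $\tau=g_k^T(x_k-u)/(\Delta_k\|g_k\|)$. Then

$$\|x_{k+1}-u\|^2=\|x_k-u\|^2+(1-2\tau)\Delta_k^2 .$$

Let $\nu$ equal $\mu_2$, $\frac12$ and $0$ in the three lines of (2), respectively. By (5),

$$\frac{\Delta_{k+1}^2-\Delta_k^2}{1-\gamma_1^2}\le(2\nu-1)\Delta_k^2 .$$

Hence $V_k(u)-V_{k+1}(u)\ge2(\tau-\nu)\Delta_k^2$.

Convexity gives $\tau\Delta_k\|g_k\|\ge\delta_k$, which proves (6) for an unsuccessful iteration. For a successful one, $\mu_1\ge\frac12$ implies $\nu\le\rho_k$. Thus

$$(\tau-\nu)\Delta_k\|g_k\|\ge\delta_k-\mathrm{Ared}_k=\delta_{k+1},$$

and (6) holds again. Finally, $\tau\ge1-\|x_{k+1}-u\|/\Delta_k$ and $\nu\le\mu_2$ give (7). □

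**Theorem 1.** *Suppose that $f$ is convex and differentiable, has a minimizer $u$, and (5) holds. Then every run of Algorithm 1 with the linear model converges to a minimizer. If (H1) also holds, an iterate with $\delta_k\le\varepsilon$ is found within*

$$k_0+1+\frac{CLV_0(u)}{\varepsilon}\quad\text{iterations, where}\quad k_0=\max\Big[0,\Big\lceil\log_{\gamma_2}\frac{\|g_0\|}{L\Delta_0}\Big\rceil\Big]$$

*and $C$ depends only on $\mu_2,\gamma_1,\gamma_2$.*

*Proof.* By Lemma 1, the iterates and trial points lie in a compact ball. A differentiable convex function has a continuous gradient, so $\nabla f$ is bounded and uniformly continuous on this ball.

Suppose that infinitely many successful iterations have $\Delta_k\ge\eta>0$. Along them, (6) gives $\delta_{k+1}\to0$, so a subsequence of the points $x_{k+1}$ tends to a minimizer $u'$. By (7), $V_k(u')$ then falls by at least $(1-\mu_2)\eta^2$ infinitely often, which is impossible. Thus every sufficiently late iteration with $\Delta_k\ge\eta$ is unsuccessful, and eventually $\Delta_k\le\gamma_2\eta$. This proves $\Delta_k\to0$.

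Consequently there are infinitely many unsuccessful iterations. Along them,

$$(1-\mu_1)\|g_k\|\le\max_{0\le t\le1}\|\nabla f(x_k+td_k)-g_k\|\to0 .$$

Some limit point $u'$ is therefore a minimizer. The monotone sequence $V_k(u')$ has a subsequence tending to zero, so $x_k\to u'$.

Now assume (H1) and put $b_k=\|g_k\|/(L\Delta_k)$. Then

$$\rho_k\ge1-\frac1{2b_k},\qquad b_{k+1}\le(b_k+1)\frac{\Delta_k}{\Delta_{k+1}} .$$

Let

$$\beta=\max\Big[\frac1{\gamma_2-1},\ \frac1{\gamma_1}\Big(1+\frac1{2(1-\mu_2)}\Big)\Big].$$

If $\rho_k<\mu_2$, then $b_{k+1}\le\beta$. Otherwise $b_{k+1}\le(b_k+1)/\gamma_2$. Induction gives $b_k\le\beta+\gamma_2^{-k}b_0$, so $b_k\le\beta+1$ for $k\ge k_0$.

Suppose that $K\ge k_0$ and $\delta_k>\varepsilon$ for all $k\le K$. Write $V_0=V_0(u)$ and $X=(\beta+1)LV_0/\varepsilon$. Let $a$ and $r$ count the accepted and the rejected iterations in $[k_0,K)$. By (6), $a\le X/2$. Convexity gives $\|g_K\|\ge\varepsilon/\sqrt{V_0}$, and hence

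$$\frac{\sqrt{V_0}}X\le\Delta_K\le\gamma_2^a\gamma_1^r\Delta_{k_0}\le\gamma_2^a\gamma_1^r\sqrt{V_0}.$$

Thus $r\log(1/\gamma_1)\le a\log\gamma_2+\log X$. It follows that $K-k_0=a+r$ is at most a constant multiple of $X$. □

Steps from quadratic models need not be parallel to the gradient, so a different potential is required. We first record the standard estimates. Put

$$\Lambda=L+M,\qquad c_0=(1-\mu_1)\zeta,\qquad\Delta_\varepsilon=\min[\Delta_0,\gamma_1c_0\varepsilon/\Lambda].$$

**Lemma 2.** *Suppose that (H1)–(H3) hold. In both algorithms, $|\mathrm{Ared}_k-\mathrm{Pred}_k|\le\frac\Lambda2\|d_k\|^2$, and every unsuccessful iteration has $\|d_k\|\ge c_0\|g_k\|/\Lambda$. Moreover, $\Delta_k\ge\Delta_\varepsilon$ for $k\le K_\varepsilon$, and $\mathrm{Pred}_k\ge\zeta\varepsilon\Delta_\varepsilon$ for $k<K_\varepsilon$.*

*Proof.* The first bound follows from Taylor's formula. If $\|d_k\|<c_0\|g_k\|/\Lambda$, then (H3) gives

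$$(1-\mu_1)\mathrm{Pred}_k\ge c_0\|g_k\|\|d_k\|\ge\Lambda\|d_k\|^2,$$

so the iteration is successful. The radius decreases only at unsuccessful iterations, where it becomes $\gamma_1\|d_k\|$. This gives the bound on $\Delta_k$, and (H3) gives the bound on $\mathrm{Pred}_k$. □

For a $\sigma$-strongly convex function satisfying (H1), let $\kappa=L/\sigma$ and

$$\chi=\kappa\,\frac{(2-\mu_2)(\gamma_2^2-1)}{\mu_2(1-\gamma_1^2)} . \tag{8}$$

**Theorem 2.** *Suppose that $f$ is $\sigma$-strongly convex, (H1)–(H4) hold, and $\chi\le1$. Then $K_\varepsilon$ is bounded uniformly over all runs of Algorithm 1. If $\chi<1$, every run converges to the minimizer and reaches $\delta_k\le\varepsilon$ within $O(\log^2(1/\varepsilon))$ iterations as $\varepsilon\to0$. The constants depend only on $L,\sigma,M,\zeta,\delta_0,\Delta_0$ and the parameters in (2).*

*Proof.* Put $\omega=\chi^{-1/2}\ge1$ and

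$$\Phi_k=\delta_k+c\Delta_k^2,\qquad c=\frac{\omega L}{2(1-\gamma_1^2)} .$$

We distinguish two cases.

*Case 1.* The iteration is successful. If the radius is unchanged, $\Phi_k$ decreases. Otherwise $\rho_k\ge\mu_2$, and (H4) and strong convexity give

$$\mathrm{Ared}_k\ge-\frac{\mu_2}2g_k^Td_k\ge\frac{\mu_2}2\Big(\mathrm{Ared}_k+\frac\sigma2\|d_k\|^2\Big).$$

Hence $\mathrm{Ared}_k\ge\mu_2\sigma\|d_k\|^2/(2(2-\mu_2))$, and

$$c(\Delta_{k+1}^2-\Delta_k^2)\le c(\gamma_2^2-1)\|d_k\|^2\le\omega\chi\,\mathrm{Ared}_k\le\mathrm{Ared}_k .$$

So $\Phi_{k+1}\le\Phi_k$.

*Case 2.* The iteration is unsuccessful. Then $c(\Delta_k^2-\Delta_{k+1}^2)\ge\frac12\omega L\Delta_k^2$. If the step is rejected, $f$ is unchanged. If it is accepted, $B_k\succeq0$ gives

$$f_{k+1}-f_k\le g_k^Td_k+\tfrac12L\Delta_k^2\le-\mathrm{Pred}_k+\tfrac12L\Delta_k^2 .$$

In either event,

$$\Phi_k-\Phi_{k+1}\ge\tfrac12(\omega-1)L\Delta_k^2+\min\big[\mathrm{Pred}_k,\tfrac12L\Delta_k^2\big]. \tag{9}$$

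By Lemma 2 and (9), at most $\Phi_0/\min[\zeta\varepsilon\Delta_\varepsilon,\frac12L\Delta_\varepsilon^2]$ unsuccessful iterations precede $K_\varepsilon$. Since $\delta_k\le\Phi_0$, each block of consecutive successful iterations before $K_\varepsilon$ has length at most $\Phi_0/(\mu_1\zeta\varepsilon\Delta_\varepsilon)$. This proves the first assertion.

Let $\chi<1$. We claim that $\delta_k/\Delta_k^2$ is bounded. This quotient does not increase at successful iterations. After an unsuccessful iteration $j$, Lemma 2 gives

$$\sqrt{2\sigma\delta_{j+1}}\le\|g_{j+1}\|\le\Big(\frac\Lambda{c_0}+L\Big)\|d_j\|=\Big(\frac\Lambda{c_0}+L\Big)\frac{\Delta_{j+1}}{\gamma_1},$$

which proves the claim.

Since $\omega>1$, it now follows from (9) that each unsuccessful iteration contracts $\Phi_k$ by a fixed factor. By the claim, (H3) and $\|g_k\|^2\ge2\sigma\delta_k$, each successful iteration contracts $\delta_k$ by a fixed factor. Before $\delta_k\le\varepsilon$ there are therefore $O(\log(1/\varepsilon))$ unsuccessful iterations, separated by blocks of length $O(\log(1/\varepsilon))$. The same two contractions give $\delta_k\to0$, whether the number of unsuccessful iterations is infinite or finite. □

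We now drop convexity and turn to Algorithm 2. Its radius update recovers the summability that the classical theory obtains from the acceptance test.

**Lemma 3.** *Suppose that (H1)–(H3) hold and the level set $\{x:f(x)\le f_0\}$ has finite diameter $D$. Put $\bar\Delta=\max[\Delta_0,\gamma_2D]$. Then every run of Algorithm 2 satisfies, for all $k$,*

$$\theta S_k\le E:=\delta_0+\frac{\Lambda\bar\Delta^2}{2(1-\gamma_1^2)} .$$

*Proof.* If iteration $k$ enlarges the radius, then (4) gives $f_{k+1}<f_k\le f_0$, so $\|d_k\|\le D$. Hence $\Delta_k\le\bar\Delta$ for all $k$.

Fix $k$, and let $r\le k$ be the last index at which (4) holds. It exists because (4) holds at index $0$. None of the iterations $r+1,\dots,k$ enlarges the radius. So if $U$ is the set of unsuccessful iterations in $[r,k]$, then

$$\sum_{j\in U}\|d_j\|^2\le\bar\Delta^2(1+\gamma_1^2+\gamma_1^4+\cdots)=\frac{\bar\Delta^2}{1-\gamma_1^2}.$$

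A successful iteration has $\theta\,\mathrm{Pred}_j\le\mathrm{Ared}_j$. By Lemma 2, an unsuccessful one has $\theta\,\mathrm{Pred}_j\le\mathrm{Ared}_j+\frac\Lambda2\|d_j\|^2$. Summing over the accepted iterations in $[r,k]$ yields

$$\theta(S_{k+1}-S_r)\le f_r-f_{k+1}+\frac{\Lambda\bar\Delta^2}{2(1-\gamma_1^2)} .$$

Adding $\theta S_r\le f_0-f_r$ gives the result. □

**Theorem 3.** *Under the assumptions of Lemma 3, every run of Algorithm 2 satisfies $\lim_{k\to\infty}\|g_k\|=0$ and*

$$K_\varepsilon\le\Big(1+\frac{\log\gamma_2}{\log(1/\gamma_1)}\Big)\frac{E}{\theta\zeta\varepsilon\Delta_\varepsilon}+\frac{\log(\Delta_0/\Delta_\varepsilon)}{\log(1/\gamma_1)}=O(\varepsilon^{-2}).$$

*Proof.* Let $K\le K_\varepsilon$ be finite, and let $a$ and $r$ count the accepted and the rejected iterations before $K$. Lemmas 2 and 3 give

$$a\zeta\varepsilon\Delta_\varepsilon\le E/\theta,\qquad\Delta_\varepsilon\le\Delta_K\le\gamma_2^a\gamma_1^r\Delta_0 .$$

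These inequalities imply the stated bound. The same count can be started at any index, so $\liminf\|g_k\|=0$.

Suppose that $\|g_k\|\ge2\varepsilon$, and let $l>k$ be the first later index with $\|g_l\|\le\varepsilon$. The accepted steps in $[k,l)$ have total length at least $\varepsilon/L$. Summing (H3) over these steps gives

$$S_l-S_k\ge\zeta\varepsilon\sum_j\min[\|d_j\|,\varepsilon/M]\ge\zeta\varepsilon^2/\Lambda .$$

Since $S_k$ converges, this is impossible for large $k$. □

The full limit in Theorem 3 deserves a comment. With the classical radius update it can fail as soon as every step of simple decrease is accepted, as Yuan showed in [17]. Algorithm 2 also retains the usual second-order properties.

**Theorem 4.** *In addition to the assumptions of Lemma 3, suppose that $\nabla^2f$ is $L_2$-Lipschitz, $B_k=\nabla^2f(x_k)$, and (1) is solved exactly. For $\varepsilon\in(0,1]$, Algorithm 2 finds an iterate with $\|g_k\|\le\varepsilon$ and $B_k\succeq-\varepsilon I$ within $O(\varepsilon^{-3})$ iterations, uniformly over all runs. If a run has a limit point with positive definite Hessian, then it converges quadratically to that point.*

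*Proof.* We have $|\mathrm{Ared}_k-\mathrm{Pred}_k|\le L_2\|d_k\|^3/6$. If $B_k$ has an eigenvalue below $-\varepsilon$, then $\mathrm{Pred}_k\ge\varepsilon\Delta_k^2/2$. Such an iteration can be unsuccessful only if $\|d_k\|\ge3(1-\mu_1)\varepsilon/L_2$. Together with Lemma 2, this gives $\Delta_k\ge c_1\varepsilon$ and $\mathrm{Pred}_k\ge c_2\varepsilon^3$ until the required iterate is found. Here $c_1,c_2>0$ are independent of $\varepsilon$ and of the run. The count in Theorem 3 gives the first assertion.

Let $x_*$ be a limit point with positive definite Hessian. It is stationary by Theorem 3. Near $x_*$ we have $\|d_k\|\le\|B_k^{-1}g_k\|=O(\|x_k-x_*\|)$ and $\mathrm{Pred}_k\ge\frac12d_k^TB_kd_k$, so $\rho_k=1+O(\|d_k\|)$.

Choose a ball about $x_*$ on which $f$ is strongly convex and all iterations are successful. For small $\eta>0$, the iterates cannot leave the part of this ball where $f<f(x_*)+\eta$. They enter that set, and $g_k\to0$ then gives $x_k\to x_*$. The radius no longer decreases, so the steps are eventually Newton steps. □

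## 4 Sharpness of the conditions

This section shows that the conditions in Theorems 1 and 2 cannot be weakened. The examples also apply to the max rule, so they concern methods in actual use.

We begin with the linear model. The plan is to build an excursion that leaves the origin by one uphill step and returns to it with a radius at least as large. Let $\Gamma(t)$ equal $\gamma_1$, $1$ and $\gamma_2$ for $t<\mu_1$, $\mu_1\le t<\mu_2$ and $t\ge\mu_2$, respectively. In the next lemma, $t_i$, $\ell_i$ and $R_i$ will serve as the ratios, the radii and the squared distances from the origin.

**Lemma 4.** *Suppose that (5) fails. Then there are $t_1,\dots,t_p\in(0,1]\setminus\{\mu_1,\mu_2\}$, with $t_1>\mu_1$, such that the sequences*

$$\ell_1=\gamma_1,\quad R_1=1,\qquad\ell_{i+1}=\Gamma(t_i)\ell_i,\quad R_{i+1}=R_i+(1-2t_i)\ell_i^2$$

*satisfy $R_i\ge t_i\ell_i^2$ for $i\le p$, $R_{p+1}=0$ and $\ell_{p+1}\ge1$.*

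*Proof.* Put $r_i=R_i/\ell_i^2$. Then $r_1=\gamma_1^{-2}>1$ and $r_{i+1}=(r_i+1-2t_i)/\Gamma(t_i)^2$, and we must keep $r_i\ge t_i$. We use an elementary fact: given a nonempty open interval of positive numbers, every sufficiently large number is a positive integer multiple of one of its elements.

*Case 1.* ($\mu_1<\frac12$) A step with $t\in(\mu_1,\min[\mu_2,\frac12])$ keeps $\ell$ fixed and raises $r$ by $1-2t$. For large $m$, repeating a suitable such step brings $r$ exactly to $1+\gamma_2^2+\dots+\gamma_2^{2m}$. Then $m+1$ steps with $t=1$ bring $r$ to zero. We have $r\ge1$ before every step, and the final value of $\ell$ is $\gamma_1\gamma_2^{m+1}$, which exceeds $1$ for large $m$.

*Case 2.* ($\mu_1\ge\frac12$) Now $\gamma_2^2-1>(2\mu_2-1)(1-\gamma_1^2)$. Take any $t_1\in(\mu_1,\mu_2)$, so that $r_2>0$. Choose $t^-\in(0,\min[r_2,\frac12])$ close to $0$, $t^+\in(\mu_2,1)$ close to $\mu_2$, and $c$ with

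$$\frac{2t^+-1}{\gamma_2^2-1}<c<\frac{1-2t^-}{1-\gamma_1^2}.$$

A step with either $t^-$ or $t^+$ raises $W_i=R_i+c\ell_i^2$ by at least a fixed positive multiple of $\ell_i^2$.

Choose $r^*\ge2\gamma_2^2$ so large that, for each $r\ge r^*$, the number $r-1$ is a positive integer multiple of $2t-1$ for some $t\in(\mu_1,\mu_2)$. For $i\ge2$, use $t^-$ when $r_i<r^*$ and $t^+$ otherwise. A step with $t^-$ raises $r$. A step with $t^+$ lowers $r$ but leaves it at least $1$. Hence

$$t_i\le r_i\le\max[r_2,(r^*+1)/\gamma_1^2].$$

Since $W_i=(r_i+c)\ell_i^2$, the sequence $W_i$ grows geometrically and $\ell_i\to\infty$. In particular, $t^+$ is used infinitely often.

Stop at an index with $r_i\ge r^*$ and $\ell_i\ge1$. Repeating a suitable $t\in(\mu_1,\mu_2)$ lowers $r$ exactly to $1$ without changing $\ell$. A last step with $t=1$ gives $R_{p+1}=0$. □

**Theorem 5.** *Suppose that (5) fails. Then there are a dimension $n$, a convex coercive $f\in C^\infty(\mathbb R^n)$ satisfying (H1), initial data $x_0,\Delta_0$, and $\varepsilon>0$ with the following property. Algorithm 1 with the linear model has $K_\varepsilon=\infty$ if all steps are accepted, and $K_\varepsilon>N$ under the max rule, for every finite memory $N$.*

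*Proof.* Take the numbers of Lemma 4, and let $e_1,\dots,e_{p+1}$ be the standard basis of $\mathbb R^{p+1}$. Put $z_1=e_1$ and, for $i\le p$,

$$v_i=-\frac{t_i\ell_i}{R_i}z_i+\Big(1-\frac{t_i^2\ell_i^2}{R_i}\Big)^{1/2}e_{i+1},\qquad z_{i+1}=z_i+\ell_iv_i .$$

By induction, $z_i\in\operatorname{span}\{e_1,\dots,e_i\}$, $\|z_i\|^2=R_i$, $\|v_i\|=1$ and $v_i^Tz_i=-t_i\ell_i$. In particular, $z_{p+1}=0$.

We have $v_i^Tz_{i+1}=(1-t_i)\ell_i\ge0$. For $i<j\le p$, we also have $v_i^Tz_{j+1}=(1-t_j\ell_j^2/R_j)\,v_i^Tz_j$, where the factor is nonnegative. Therefore

$$v_i^Tz_j\ge0\qquad\text{for all }j>i. \tag{10}$$

For a small $w\in(0,1)$, define the convex function

$$h(x)=\max\Big[-wv_1^Tx,\ -w^2v_2^Tx,\ \dots,\ -w^pv_p^Tx,\ \ w^{p+1}(1-e_1^Tx),\ \ w^{p+2}\|x\|\Big].$$

Below, the constants in $O(\cdot)$ are independent of $w$ and of $s\ge1$. At the point $sz_j$, with $j\le p$, the $j$th term equals $sw^jt_j\ell_j$. The earlier terms are nonpositive by (10), and the later ones are $O(sw^{j+1})$. At the origin, only the term with coefficient $w^{p+1}$ is positive.

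All terms are 1-Lipschitz. So for small $w$, the function $h$ is affine on balls of one fixed radius about the origin and about all points $sz_j$ with $s\ge1$. Let $f$ be the convolution of $h$ with a smooth, even probability density supported in a ball of half that radius. Then $f$ is smooth, convex and coercive, and its gradient is Lipschitz. It agrees with $h$ near all these points, where $\|\nabla f\|\ge w^{p+1}$. Put $\varepsilon=w^{p+1}/2$.

At $sz_i$ with radius $s\ell_i$, the trial point is $sz_{i+1}$, the predicted reduction is $sw^i\ell_i$, and $\rho=t_i+O(w)$. For small $w$, the next radius is therefore $s\ell_{i+1}$. At the origin with radius $s\ge1$, the trial point is $sz_1$ and $\rho<0$, so the next radius is $s\ell_1$.

Start from $x_0=s_0z_1$ and $\Delta_0=s_0\ell_1$, where $s_0=2/\gamma_1$. If all steps are accepted, the excursion repeats forever, with $s$ replaced by $s\ell_{p+1}\ge s$ each time. Hence $K_\varepsilon=\infty$.

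Under the max rule, $A_k=s_0wt_1\ell_1$ for $k\le N$. Let $1\le s\le s_0$. The step from $sz_1$ is accepted because $t_1>\mu_1$. The step from $sz_i$, with $i\ge2$, is accepted because its trial value and predicted reduction are $O(s_0w^2)$.

At the origin, the step of length $s\ge1$ is rejected if $s>s_0$ and accepted if $s\le s_0/2$. After a rejection, the radius is thus larger than $\gamma_1s_0/2=1$. So the iterates remain among the listed points up to index $N$, and $K_\varepsilon>N$. □

For quadratic models we work with $q(x)=\frac12x^TQx$ on $\mathbb R^2$, where $Q\succ0$. Any descent step can be produced by a model. Indeed, if $g=Qx$ and $g^Td<0$, then

$$B=\frac{gg^T}{-g^Td}+I-\frac{dd^T}{\|d\|^2} \tag{11}$$

is positive definite and $Bd=-g$. If $\|d\|\le\Delta$, then $d$ is the exact solution of (1) for this matrix. Direct calculation gives

$$\rho=2-\frac{d^TQd}{-g^Td},\qquad\operatorname{tr}B=1+\frac{\|g\|^2}{-g^Td},\qquad\det B=\frac{-g^Td}{\|d\|^2}. \tag{12}$$

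**Theorem 6.** *Let $0<\sigma\le L$ and suppose that $\chi>1$. Let $f=q$ with $Q=\operatorname{diag}(\sigma,L)$. Then there are $x_0$, $\Delta_0$, $\varepsilon>0$ and an eventually periodic sequence of positive definite matrices $B_k$ with the following property. Algorithm 1 with exact subproblem solutions enters a cycle and has $K_\varepsilon=\infty$ if all steps are accepted. Under the max rule it has $K_\varepsilon>N$, for every finite $N$.*

*Proof.* We use three kinds of moves, all realized by (11).

A *rise* of length $\ell$ is the step $(0,-\ell)$ from a point with second coordinate $\eta\ell$, where $0<\eta<\frac12$. It raises $q$ by $(\frac12-\eta)L\ell^2$, and the radius becomes $\gamma_1\ell$.

A *fall* of length $\ell$ is the step $(-\ell,0)$ from a point with first coordinate $\ell/(2-\mu_2)$. It has $\rho=\mu_2$ and lowers $q$ by $\mu_2\sigma\ell^2/(2(2-\mu_2))$.

A *glide* joins any two points $x,y$ with $0<q(y)<q(x)$. To construct it, interpolate linearly between the polar coordinates of $Q^{1/2}x$ and $Q^{1/2}y$. This gives a smooth curve along which $q$ has negative derivative. On a fine partition of the curve, (12) shows that all steps have $\rho$ close to $2$. They also satisfy $\gamma_2\|d\|\le\Delta$, so the radius is unchanged.

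Starting with radius $1$, make $a$ rises of lengths $1,\gamma_1,\dots,\gamma_1^{a-1}$. Choose $m$ with $\gamma_2^{-m}\le\gamma_1^a<\gamma_2^{1-m}$, and make $m$ falls of lengths $\gamma_2^{-m},\dots,\gamma_2^{-1}$. Each step fits in the current region, and the final radius is $1$. The total change $P$ of $q$ in these $a+m$ steps satisfies

$$P\ge\Big(\frac12-\eta\Big)L\,\frac{1-\gamma_1^{2a}}{1-\gamma_1^2}-\frac{\mu_2\sigma}{2(2-\mu_2)(\gamma_2^2-1)} .$$

Since $\chi>1$, we have $P>0$ for small $\eta$ and large $a$.

After each rise or fall, glide down by $P/(a+m)$ to a starting point of the next one. Such starting points exist if the first one is chosen on a sufficiently high level of $q$. The last glide ends on the initial level, so we can let it end at the initial point. This closes a cycle that avoids the origin.

Choose $x_0$ so that $q(x_0)$ exceeds $q(x+d)+\mu_1\mathrm{Pred}$ for every step of the cycle. With $\Delta_0=\gamma_1$, glide from $x_0$ to the endpoint of the first rise. Every step then passes (3) as long as $A_k=f_0$. It remains to take $\varepsilon$ below all the finitely many gradient norms that occur. □

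Combining Theorems 1, 2, 5 and 6 gives the two characterizations. In the first, we use $\|g_k\|^2\le2L\delta_k$.

**Corollary 1.** *(i) The parameters are safe for the linear model on convex functions that satisfy (H1) and have a minimizer, in all dimensions, if and only if (5) holds.*

*(ii) Let $\kappa\ge1$ and $n\ge2$. The parameters are safe for strongly convex problems on $\mathbb R^n$ that satisfy (H1)–(H4) with $L/\sigma\le\kappa$ if and only if*

$$\kappa(2-\mu_2)(\gamma_2^2-1)\le\mu_2(1-\gamma_1^2).$$

*Here $M$ and $\zeta$ are arbitrary and are part of the problem data.*

For $n>2$, the example of Theorem 6 is extended by coordinates that stay zero. The values $(0.05,\,0.9,\,0.25,\,3)$ used in the experiments of [1] satisfy neither criterion.

The matrices in Theorem 6 are not the Hessians of $q$. The next lemma turns such matrices into exact Hessians of another function.

**Lemma 5.** *Let $\{y_i\}$ be a finite or countable family of distinct points without an accumulation point. Suppose that $Q$ and the symmetric matrices $H_i$ have their eigenvalues in $[\alpha,\beta]$, where $\alpha>0$. Then there is $f\in C^\infty$ with $\frac\alpha2I\preceq\nabla^2f\preceq2\beta I$ and*

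$$f(y_i)=q(y_i),\qquad\nabla f(y_i)=\nabla q(y_i),\qquad\nabla^2f(y_i)=H_i .$$

*If the family is finite, then $f=q$ outside a compact set.*

*Proof.* Choose disjoint closed balls of radii $r_i\le1$ about the points. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\eta\in(0,1)$, put $\psi_i(r)=\psi(\eta\log(r/r_i))$, with $\psi_i(0)=1$, and define

$$f(x)=q(x)+\frac12\sum_i\psi_i(\|x-y_i\|)\,(x-y_i)^T(H_i-Q)(x-y_i).$$

We have $r|\psi_i'(r)|+r^2|\psi_i''(r)|=O(\eta)$, uniformly in $i$ and $r$. On the $i$th ball, therefore, $\nabla^2f=(1-\psi_i)Q+\psi_iH_i+O(\eta\beta)$. A sufficiently small $\eta$ gives the result. □

**Theorem 7.** *For every choice of the parameters in (2), there are a strongly convex $f\in C^\infty(\mathbb R^2)$, quadratic outside a compact set, and $x_0$, $\Delta_0$, $\varepsilon>0$ for which the conclusions of Theorem 6 hold with $B_k=\nabla^2f(x_k)$.*

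*Proof.* In the proof of Theorem 6, take $a=1$ and $\eta=\frac14$, and take $L/\sigma$ so large that $P>0$. The function $q$ decreases strictly from $x_0$, through the endpoint of the only rise, to the starting point of that rise. So these finitely many iterates are distinct, and each carries one model matrix. Lemma 5 makes these matrices the Hessians without changing any value or gradient used by the algorithm. □

One might hope to avoid this failure by waiting for several good steps before enlarging the radius, or by reducing it more sharply. Our last result rules out both remedies.

**Definition 3.** Consider any deterministic rule that chooses $\Delta_k>0$ from $x_k,f_k,g_k$ and the data of the earlier iterations. It is *responsive* if there are an integer $m\ge1$ and $\gamma>1$ such that $\Delta_{k+m}\ge\gamma\Delta_k$ whenever the iterations $j=k,\dots,k+m-1$ are all accepted with $\rho_j=1$ and $\|d_j\|=\Delta_j$.

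The update (2) and the hybrid update of [1] are responsive. The update of Algorithm 2 is not.

**Theorem 8.** *For every responsive rule there is a strongly convex $f\in C^\infty(\mathbb R^2)$ satisfying (H1), and a point $x_0$, such that the trust-region method with exact Hessians and exact subproblem solutions has $f(x_k)\to\infty$ when all steps are accepted.*

*Proof.* Put $J=m\gamma/(\gamma-1)$, $\eta=1/(18J)$ and $Q=\operatorname{diag}(\eta^2,1)$. We first build a run on $q$ from any $x_0\ne0$. At the current point $x$, let $s=\|Q^{1/2}x\|$, so that $\eta s\le\|g\|\le s$. Let $\Delta$ be the radius supplied by the rule, and let $s^+$ denote the next value of $s$.

*Case 1.* ($\Delta\le\eta s$) Take $B=Q$. Since $\|x\|\ge s>\Delta$, the step lies on the boundary. It has $\rho=1$ and $0<s-s^+\le\Delta$.

*Case 2.* ($\eta s<\Delta\le8s$) Let $u=Q^{1/2}x/s$. Let $v$ be a unit vector orthogonal to $u$ whose first component satisfies $u_1v_1\ge0$. For $\phi\in[0,\pi/4]$, define $d$ by

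$$Q^{1/2}d=-s\sin\phi\,(u\sin\phi+v\cos\phi).$$

Then $-g^Td=d^TQd$ and $s^+=s\cos\phi$. Since $|u_1|+|v_1|\ge1$, we have $\|d\|\ge s\sin^2\phi/\eta$, which exceeds $8s$ at $\phi=\pi/4$. Choose $\phi$ with $\|d\|=\Delta$, and use (11). This is a boundary step with $\rho=1$ and

$$0<s-s^+\le s\sin^2\phi\le\eta\Delta .$$

*Case 3.* ($\Delta>8s$) Let both components of $d$ have absolute value $4\sqrt2\,s$, with signs opposite to those of $x$. Either sign may be used for a zero component. Use (11). Then $\|d\|=8s$ and $s^+\ge(4\sqrt2-1)s>4s$.

In Cases 2 and 3 we have $-g^Td\ge\eta^4s^2$ and $\|d\|\le8s$. By (12), the eigenvalues of all the model matrices lie in one compact subinterval of $(0,\infty)$.

Consider a maximal block of iterations in Cases 1 and 2, possibly empty, that starts at the value $\bar s$. All its radii are at most $8\bar s$. In each residue class modulo $m$ they grow at least by the factor $\gamma$. Hence the block is finite, and those of its radii that do not exceed a number $b$ have sum at most $Jb$. The total decrease of $s$ in the block is therefore at most

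$$J\eta\bar s+\eta\cdot8J\bar s=\bar s/2 .$$

The block is followed by Case 3, so the next block starts above $2\bar s$ and stays above $\bar s$. Thus the iterates are distinct and tend to infinity.

Lemma 5 now gives a function whose values, gradients and Hessians at the iterates are the ones used in the construction. On that function the rule supplies the same radii, so the method produces the same run. □

## 5 Conclusion

Updating the radius by the monotone ratio, as proposed in [1], can make a trust-region method converge with no test on the unsuccessful steps. We have found exactly when it does so in two settings: linear models on smooth convex functions, and bounded positive semidefinite models on smooth strongly convex functions. Inside these parameter regions, the iteration bounds do not depend on the nonmonotone strategy. Outside them, the cost of the max rule grows without bound with its memory on a fixed problem.

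For Newton steps, no responsive radius rule can replace the acceptance test on all smooth strongly convex functions. Some enlargements must be postponed, and the cumulative test (4) is enough. Under the assumptions of Theorems 3 and 4, it gives first-order, second-order and local guarantees for every acceptance strategy that keeps the successful steps. The price is the additional term $\Lambda\bar\Delta^2/(2(1-\gamma_1^2))$ beside the initial gap in the complexity constant.

These are worst-case results, and we have not compared the methods numerically. The dimension in Theorem 5 depends on the parameters, and the matrices in Theorem 6 are not produced by a quasi-Newton formula. The safe regions for linear models in a fixed dimension and for BFGS models remain open.
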